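# Iterative risk-constrained model predictive control can require ambiguity sets that shrink uncomputably slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a suitable choice of ambiguity sets makes the distributionally robust iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri converge to the optimal cost. We consider convex linear-quadratic instances with rational data, a two-valued uncertainty, and any fixed horizon $K\ge3$. We construct an instance and a threshold $\vartheta_j$ that tends to zero more slowly than every computable rate. On this instance, nested ambiguity sets containing the true distribution lead to the optimum if and only if their overestimate of the tail weight vanishes and is at least $\vartheta_j$ at every iteration $j$. Such sets exist, but no computable rule generates them with positive probability, and none of them gives a computable convergence rate. On a second instance, every computable rule whose sets shrink to the true distribution fails almost surely, whether or not the sets are nested. For a constant radius, we show that convergence to the optimum is $\Pi_2$-complete and that no algorithm approximates the limit cost within a constant factor. All results hold for the sampled safe set and for its convex hull.

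## I. Introduction

A controller that repeats a task in an uncertain environment gains a trajectory and new samples with each repetition. The DR-RC-Iterative-MPC scheme of Zolanvari and Cherukuri [1] uses both. Past trajectories supply the terminal set and terminal cost of an MPC problem. The samples supply an ambiguity set, over which a risk constraint is enforced. For convex problems, one may expect the costs to approach the optimum when the ambiguity sets shrink at a suitable rate. The conclusions of [1] ask how to adapt the sets so that this happens. We show that a suitable rate can exist and yet be slower than every computable rate.

*Literature review:* The scheme builds on learning MPC [2] and its convex version [3]. The work [1] treats feasibility, safety, and convergence within an iteration. It also gives conditions, including nested ambiguity sets, under which the cost does not increase. Finite-time results and tractable approximations appear in [4], [5]. These results do not give convergence to the optimum. For a single risk-constrained program, suitably shrinking Wasserstein balls do yield consistency [6]. For learning MPC with known constraints, Rosolia et al. [7] prove that a fixed point is optimal under a constraint qualification, and they exhibit a suboptimal fixed point when it fails. That example is the closest earlier negative result. It does not involve the choice of ambiguity sets or the decidability of convergence.

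Undecidability in control is surveyed in [8]. Löfberg [9] recently proved that global asymptotic stability of constrained linear MPC is undecidable. Our question concerns learning across iterations: every trajectory that we analyze reaches the target in exactly $K+1$ steps.

We borrow several known ideas. Piecewise linear networks simulate machines [10], [11], and convex programs realize piecewise linear maps [12]. Alternating minimization can stall at a nonoptimal point of a convex problem [13]. Our threshold is the tail of a series of Specker's type [14], and its slowness is a busy-beaver argument [15]. The median argument for random data follows [16], [17].

*Setup and contributions:* We work with controllable linear systems, positive definite quadratic costs, polytopic constraints, and a horizon $K\ge3$. Our main tool makes each iteration execute one step of a prescribed network, with the current ambiguity set as its input. The costs tend to the optimum exactly when a marked coordinate of the network is positive infinitely often.

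We draw three consequences. First, we find the exact condition on the ambiguity sets for convergence on two instances, and it involves an uncomputably slow threshold (Theorem V.1). Second, computable rules meet this condition with probability zero if their sets shrink to the true distribution, even when they know that distribution (Corollary V.2). Third, we characterize the sets of constant radii of the form $\beta/n$ for which an instance converges, where $\beta$ is the risk-averseness coefficient (Theorem V.3). The last result shows that no checkable sufficient condition covers all convergent cases.

## II. Preliminaries

*1) Notation:* The $i$th entry of a vector $z$ is $z(i)$, the $i$th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones. Inequalities and $[z]_+=\max(z,0)$ are entrywise. The Euclidean norm is $\|\cdot\|$.

*2) Conditional value-at-risk:* For $\beta\in(0,1)$, let
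$$\operatorname{CVaR}^\mu_\beta[Z]=\inf_{t\in\mathbb R}\{t+\beta^{-1}\mathbb E^\mu[Z-t]_+\}.$$
Our uncertainty takes values in $\{0,1\}$. An ambiguity set $\mathcal D$ is a nonempty closed set of distributions on $\{0,1\}$. Its *level* is the largest weight that the CVaR can give to the outcome $1$:
$$\lambda(\mathcal D)=\min\Big\{1,\ \max_{\mu\in\mathcal D}\mu(1)/\beta\Big\}.$$
If $Z(1)\ge Z(0)$, then
$$\sup_{\mu\in\mathcal D}\operatorname{CVaR}^\mu_\beta[Z]=(1-\lambda(\mathcal D))Z(0)+\lambda(\mathcal D)Z(1).\tag{1}$$
The total variation ball of radius $\theta$ around $\widehat{\mathbb P}$, used in [1], has level $\min\{1,(\widehat{\mathbb P}(1)+\theta)/\beta\}$.

*3) Computability:* A *computable rate* is a nonincreasing sequence of positive rationals that tends to zero and is generated by a program. A set of integers is *computably enumerable* (c.e.) if some program halts exactly on its elements. It is $\Pi_2$ if it equals $\{n:\forall a\,\exists b\ R(n,a,b)\}$ for a decidable relation $R$. Some c.e. sets are undecidable, and some $\Pi_2$ sets are neither c.e. nor complements of c.e. sets [18].

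A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An instruction either jumps, increments a counter and jumps, or tests a counter. A test jumps to one instruction if the counter is zero. Otherwise it decrements the counter and jumps to another. Counter machines can simulate every program [19].

## III. Problem Statement

Consider the problem
$$\begin{aligned}J^\star=\min\ &\textstyle\sum_{t\ge0}r(x_t,u_t)\\ \text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad x_0=x_S,\quad x_t\in\mathcal X,\quad u_t\in\mathcal U,\\ &\operatorname{CVaR}^{\mathbb P}_\beta[g(x_t,w)]\le\delta\quad\text{for all }t\ge0,\end{aligned}\tag{2}$$
with target $x_F=0$ and $\delta>0$. An *LQ instance* consists of (2), a horizon $K$, and an initial trajectory, subject to the following requirements.

- The pair $(A,B)$ is controllable, and $r$ is the sum of positive definite quadratic forms in $x$ and in $u$.
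- The sets $\mathcal X$ and $\mathcal U$ are polytopes with the origin in their interiors.
- The uncertainty lies in $\{0,1\}$, and each $g(\cdot,w)$ is convex and piecewise linear.
- The initial trajectory is feasible and reaches the origin in finitely many steps. It is *robustly safe*, meaning that $g(x_t,w)\le\delta$ for both values of $w$.
- All data are rational.

We recall the scheme of [1]. It stores trajectories with their costs-to-go, starting with the initial one. At each time of iteration $j\ge1$, it solves
$$\begin{aligned}\min\ &\textstyle\sum_{k=0}^{K-1}r(x_k,u_k)+Q^{j-1}(x_K)\\ \text{s.t. }&x_{k+1}=Ax_k+Bu_k,\quad x_k\in\mathcal X,\quad u_k\in\mathcal U,\\ &\textstyle\sup_{\mu\in\mathcal D^{j-1}}\operatorname{CVaR}^\mu_\beta[g(x_k,w)]\le\delta\quad\text{for }0\le k<K,\end{aligned}\tag{3}$$
and applies the first input. Here $x_0$ is the current state, $x_K$ must be a stored state, and $Q^{j-1}(x_K)$ is its least stored cost-to-go. The iteration ends at the origin, and its cost is denoted $J^j$.

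One independent sample of $w$ is collected per time step. After iteration $j$, a map $\mathbb D$ produces $\mathcal D^j$ from all the samples. The new trajectory is stored, and every stored trajectory that violates the risk constraint for $\mathcal D^j$ is deleted.

In the *convex variant* [1, Remark IV.1], $x_K$ is a convex combination of stored states. The terminal cost is the same combination of their costs-to-go, and the weights are decision variables. All our statements hold for both variants. We assume that (3) is solved exactly, with ties broken by a computable rule.

We write $\lambda_j=\lambda(\mathcal D^j)$ and $\lambda_{\mathbb P}=\lambda(\{\mathbb P\})$. The sets are *nested* if $\mathcal D^j\subseteq\mathcal D^{j-1}$ for all $j\ge1$. A run *converges to the optimum* if all its trajectories are finite and $J^j\to J^\star$. We ask which ambiguity sets achieve this.

## IV. Embedding a Network in the Iterations

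We first define networks. We then turn the orbit of a network into a decreasing sequence, and finally build an instance whose iterates are that sequence.

### A. Networks

A *network* consists of a nonzero rational vector $z_0\ge0$ in $\mathbb R^d$, with $d\ge3$, and a map $\Psi:\mathbb R^d\to\mathbb R^d$. Each component of $\Psi$ is the maximum of zero and finitely many linear functions with rational coefficients. The first component is identically zero. Driven by levels $\lambda_j\in[0,1]$, the network evolves as
$$z_{j+1}=\Psi^{\lambda_j}(z_j),\qquad \Psi^\lambda(z):=\Psi(z)+\lambda[z(2)]_+e_1.$$
Thus coordinate 1 receives the level multiplied by coordinate 2. The network *fires* at time $j$ if $z_j(3)>0$.

A counter machine can be made part of a network, as in [11]. Let $q_l\in\{0,1\}$ indicate that instruction $l$ is current, and let $\chi_i$ be the counters. For each test $l$ of a counter $i$, put $\kappa_l=[q_l-\chi_i]_+$. Then $\kappa_l$ indicates that this test is current and finds zero, while $q_l-\kappa_l$ indicates that it is current and finds a positive value.

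Call $(q,\chi,\kappa)$ the *code* of the configuration. The next $q$ and $\chi$ are nonnegative and are linear in the code. The next $\kappa$ is therefore the positive part of a linear function of the code. Hence, for an integer matrix $G$, one machine step is
$$\text{code}\mapsto[G\cdot\text{code}]_+.\tag{4}$$
This map commutes with positive scaling. If no instruction leads to $l$, then the row of $G$ for $q_l$ is zero.

### B. A decreasing orbit

Fix a network and put $\eta=10^{-4}$. Choose a rational $\rho>0$ such that $\|\rho\Psi^1(z)\|_1\le\|z\|_1/2$ for all $z$. For $s\in\mathbb R^d$ and scalars $h,v,m$, consider the update
$$\begin{aligned}s^+&=\rho\Psi^\lambda(s),& h^+&=[2h+s(3)-10v]_+,\\ v^+&=[h-\eta m]_+,& m^+&=m-2\sigma,\end{aligned}\tag{5}$$
where $\sigma=\mathbf 1^\top s+h+v$. Use $\lambda=\lambda_j$ at step $j$, and start from
$$s_0=\frac{\eta z_0}{4\|z_0\|_1},\qquad h_0=v_0=0,\qquad m_0=1.$$
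By homogeneity, $s_j$ is a positive multiple of $z_j$.

A firing, however small, makes $h$ double until it is comparable with $m$. The resulting pulse consumes a fraction of $m$ and is then extinguished by $v$. The next lemma, proved in the Appendix, makes this precise.

**Lemma IV.1** *(Firing exhausts $m$):* For every sequence of levels, $m_j$ is positive and nonincreasing. Its limit $m_\infty$ is zero if and only if the network fires infinitely often. If the network never fires, then $m_\infty\ge1-\eta$.

Put $p=d+3$ and make the invertible linear change of variables
$$y=\big(m,\ (s,h,v)+m\mathbf 1\big)\in\mathbb R^p.$$
Write (5) as $y_{j+1}=\Phi^{\lambda_j}(y_j)$. Every component of $\Phi^\lambda$ is convex and piecewise linear, and $\Phi^\lambda(0)=0$. Only the second component depends on $\lambda$. That dependence is affine and nondecreasing.

At any point of the orbit and for any $\lambda\in[0,1]$, each entry of $(s^+,h^+,v^+)$ lies between $0$ and $2\sigma=m-m^+$. Therefore
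$$0\le\Phi^\lambda(y_j)\le m_j\mathbf 1\le y_j\qquad\text{for all }j\ge0,\ \lambda\in[0,1].\tag{6}$$
In particular, $2\cdot\mathbf 1\ge y_0\ge y_1\ge\cdots$. Choose a rational $\ell\ge1$ with
$$\|\Phi^\lambda(y)-\Phi^\lambda(y')\|_\infty\le\ell\|y-y'\|_1$$
for all $y,y'$ and all $\lambda\in[0,1]$. Set $\gamma=1/(p\ell)$.

### C. The instance

Fix $K\ge3$ and a rational $\alpha>0$. The input is $u=(u^c,u^a,u^b)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$. The state $x=(c,x^a,x^b)$ consists of three shift registers, so the system is controllable.

- The clock $c=(c_0,\dots,c_K)$ obeys $c_0^+=u^c$ and $c_i^+=c_{i-1}$.
- The register $x^a$ holds the last $K-1$ values of $u^a$. Its oldest block is $\mathsf a(x)$.
- The register $x^b$ holds the last two values of $u^b$. Its newest block is $\mathsf b(x)$.

In $x_S$, the cell $c_0$ equals one and everything else is zero. Thus the cell $c_t$ equals one at each time $t\le K$, whatever the inputs. The stage cost is
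$$r(x,u)=\alpha\big(\|c\|^2+|u^c|^2\big)+\frac{\gamma}{K}\big(\|x^a\|^2+\|u^a\|^2\big)+\frac13\big(\|x^b\|^2+\|u^b\|^2\big).$$
Let $\mathcal U=\{u:\|u\|_\infty\le2\}$. Let $\mathcal X$ be the set of states with $\|x\|_\infty\le2$ and
$$\begin{aligned}\Phi^0(\mathsf b(x))-\mathsf a(x)&\le\Lambda(1-c_{K-1})\mathbf 1,\\ \mathsf a(x)-\mathsf b(x)&\le\Lambda(1-c_{K-1})\mathbf 1.\end{aligned}\tag{7}$$
For $w\in\{0,1\}$, define
$$g(x,w)=\delta+e_2^\top\big(\Phi^w(\mathsf b(x))-\mathsf a(x)\big)-\Lambda(1-c_{K-1}).$$
Take the rational $\Lambda$ so large that (7) and $g(x,w)\le\delta$ hold strictly whenever $\|x\|_\infty\le2$ and $c_{K-1}=0$. Then the origin is interior to $\mathcal X$.

For an input sequence applied from $x_S$, write $a=u^a_0$ and $b=u^b_{K-2}$. At time $K-1$, we have $\mathsf a(x)=a$, $\mathsf b(x)=b$, and $c_{K-1}=1$. By (1), the inequalities (7) and the risk constraint of level $\lambda$ at that time amount to
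$$\Phi^\lambda(b)\le a\le b.\tag{8}$$

Let $\Gamma(a,b)$ be the trajectory in which all other inputs vanish. If $\|a\|_\infty,\|b\|_\infty\le2$, it is feasible at level $\lambda$ exactly when (8) holds. Its state at time $K$ contains $b$ but no longer contains $a$. It reaches the origin at time $K+1$, at cost
$$(K+1)\alpha+\gamma\|a\|^2+\|b\|^2.\tag{9}$$
By (6), each $\Gamma(y_j,y_j)$ is robustly safe. We take $\Gamma(y_0,y_0)$ as the initial trajectory. This defines an LQ instance for any rational $\beta$, $\delta$, and $\mathbb P$.

**Proposition IV.2** *(The iterations follow the network):* On this instance, for every sequence of ambiguity sets, iteration $j$ generates $\Gamma(y_j,y_j)$ and no trajectory is deleted. Moreover,
$$J^\star=(K+1)\alpha,\qquad J^j-J^\star=(1+\gamma)\|y_j\|^2.$$
Thus the run converges to the optimum if and only if the network driven by $(\lambda_j)$ fires infinitely often. If it never fires, then $J^j\ge1$ for all $j$.

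*Proof.* The clock costs at least $(K+1)\alpha$ along any trajectory. The robustly safe trajectory $\Gamma(0,0)$ attains this value, which is therefore $J^\star$. Assume inductively that the stored trajectories are $\Gamma(y_i,y_i)$ for $i<j$.

Consider time $0$ of iteration $j$. Every plan ends in a state with $c_K=1$. Among stored states, $c_K$ equals one at time $K$ and zero otherwise. So the terminal state is a convex combination of the stored states of time $K$, with weights $\nu_i$. For the sampled safe set, $\nu$ is a unit vector. It follows that $b=\sum_i\nu_iy_i$, and the terminal cost is
$$\alpha+\tfrac13\textstyle\sum_i\nu_i\|y_i\|^2\ge\alpha+\tfrac13\|b\|^2.$$
Hence the objective is at least (9). It is strictly larger if an input other than $a$ and $b$ is nonzero.

Put $\Delta=\|b-y_{j-1}\|_1$. By (6), $b\ge y_{j-1}\ge m_{j-1}\mathbf 1$, and so
$$\|b\|^2\ge\|y_{j-1}\|^2+2m_{j-1}\Delta.$$
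By (8), $a\ge\Phi^{\lambda_{j-1}}(b)\ge y_j-\ell\Delta\mathbf 1$. Since $0\le y_j\le m_{j-1}\mathbf 1$, this gives
$$\|a\|^2\ge\|y_j\|^2+\|a-y_j\|^2-2p\ell\,m_{j-1}\Delta.$$
As $\gamma p\ell=1$, the objective is at least
$$(K+1)\alpha+\gamma\|y_j\|^2+\|y_{j-1}\|^2+\gamma\|a-y_j\|^2.$$
The first $K$ steps of $\Gamma(y_j,y_{j-1})$ form a feasible plan that attains this bound with $a=y_j$. Thus every optimal plan has $a=y_j$, and its only other nonzero input is $b$. Because $K\ge3$, the input $b$ is not applied at time $0$. The applied input is $(0,y_j,0)$.

Now consider a time $1\le t\le K-2$, and assume that the inputs so far are those of $\Gamma(y_j,y_j)$. The stage costs in (3) now cover all times from $t$ to $K$, and the terminal cost is nonnegative. So the objective is at least a constant plus $\|b\|^2$, with strict inequality if any other planned input is nonzero. By (8), $b\ge y_j\ge0$, so $\|b\|^2\ge\|y_j\|^2$ with equality only for $b=y_j$.

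The remainder of $\Gamma(y_j,y_j)$ is feasible and ends at the origin, where the terminal cost is zero. It attains the bound and is therefore the unique optimal plan. At times $K-1$ and $K$, the same argument applies with $b$ already fixed.

Iteration $j$ thus generates $\Gamma(y_j,y_j)$, which is robustly safe and is never deleted. Its cost follows from (9). The last two claims follow from Lemma IV.1 and $m_j\mathbf 1\le y_j\le m_{j-1}\mathbf 1$. ∎

The optimum of this instance does not depend on $\mathbb P$. We next add a constraint that forces the ambiguity sets to shrink.

**Proposition IV.3** *(Adding an active risk constraint):* The instance extends to an LQ instance with one more state and one more input that has the following property. For all nested ambiguity sets, every trajectory generated has length $K+1$, and
$$J^j-J^\star=(1+\gamma)\|y_j\|^2+2\big(\lambda_{j-1}^2-\lambda_{\mathbb P}^2\big).\tag{10}$$

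*Proof.* Add scalars $\bar x,\bar u\in[-2,2]$ with $\bar x^+=\bar u$ and $\bar x_0=0$. Add $\bar x^2+\bar u^2$ to the stage cost, and replace $g$ by
$$\max\big\{g(x,w),\ \delta+w-\bar x-\Lambda(1-c_1)\big\}.$$
The two pieces are governed by the distinct clock cells $c_{K-1}$ and $c_1$. Enlarge $\Lambda$ so that, on the cube of radius $2$, a piece whose cell is zero lies below $\delta$ and below a piece whose cell is one.

By monotonicity of CVaR, feasibility at level $\lambda$ implies both (8) and $\bar u_0\ge\lambda$. Conversely, suppose that only $a$, $b$, and $\bar u_0$ are nonzero and that they lie in the cube. Then these two conditions suffice. Give the initial trajectory $\bar u_0=1$, so that it remains robustly safe.

The input $\bar u_0$ costs $2\bar u_0^2$ and does not affect the state after time $1$. The previous proof therefore applies, with $\bar u_0=\lambda_{j-1}$ in iteration $j$. Nestedness ensures that no trajectory is deleted. Finally, $J^\star=(K+1)\alpha+2\lambda_{\mathbb P}^2$, which gives (10). ∎

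**Remark IV.4** *(Role of the horizon):* The scheme minimizes (9) over (8) alternately in $a$ and in $b$, since the terminal constraint never lets it choose both freely. With horizon $K+1$, the instance of Proposition IV.2 would be solved in one iteration. •

## V. Limits of DR-RC-Iterative-MPC

Our main result determines which ambiguity sets succeed on two particular instances.

**Theorem V.1** *(An uncomputably slow threshold):* Fix $K\ge3$, rational $\beta\in(0,1)$ and $\delta>0$, and a distribution $\mathbb P$ with rational $\mathbb P(1)<\beta$. There exist LQ instances $\mathsf P_1,\mathsf P_2$ with these parameters and a nonincreasing sequence $\vartheta_j\in(0,1-\lambda_{\mathbb P}]$ tending to zero such that the following hold.

(i) Every computable rate $(\varepsilon_j)$ satisfies $\varepsilon_j/\vartheta_j^2\to0$.

(ii) On $\mathsf P_1$, with arbitrary ambiguity sets, the run converges to the optimum if and only if
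$$\lambda_j\ge\lambda_{\mathbb P}+\vartheta_j\qquad\text{for all }j\ge0.\tag{11}$$

(iii) On $\mathsf P_2$, with nested ambiguity sets that contain $\mathbb P$, the run converges to the optimum if and only if (11) holds and $\lambda_j\to\lambda_{\mathbb P}$. Whether or not it converges, $J^j-J^\star\ge2\vartheta_j^2$ for all large $j$.

*Proof.* Take a counter machine that interleaves the simulations of program $i$ on input $n$, for all $i,n\ge1$. Let it spend at least one step per simulated step. Whenever a simulation halts, the machine loads $i+n-1$ into a spare counter and then executes three instructions:

1. a jump, called *set*;
2. a test that loops on itself until the spare counter is zero, which takes $i+n$ steps;
3. a jump, called *pay*.

It then resumes the remaining simulations.

The network consists of the code of this machine, updated by (4), and five further coordinates $z(1),z(2),z(3),\varphi,\omega$. Their components of $\Psi$ are zero for $z(1)$ and
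$$\begin{aligned}z(2)^+&=[z(2)]_+,\\ z(3)^+&=[z(2)-\omega]_+,\\ \varphi^+&=[\varphi/2+q_{\rm set}-q_{\rm pay}]_+,\\ \omega^+&=\max\Big\{0,\ \omega+[\varphi+q_{\rm pay}-z(2)]_+,\ \frac{z(2)-z(1)}{1-\lambda_{\mathbb P}}\Big\}.\end{aligned}$$
Initially $z(1)=z(2)=1$ and $z(3)=\varphi=\omega=0$. Then $z_j(2)=1$ and $z_{j+1}(1)=\lambda_j$ for all $j$.

Let $\pi_j$ be the value of $[\varphi+q_{\rm pay}-1]_+$ at time $j$. The register $\varphi$ equals one just after *set*, halves at each step of the loop, and returns to zero after *pay*. Hence $\pi_j=2^{-i-n}$ when the machine executes *pay* for the pair $(i,n)$, and $\pi_j=0$ at all other times. These numbers do not depend on the levels. Infinitely many are positive, and their sum is at most one. Define
$$\vartheta_j=(1-\lambda_{\mathbb P})\sum_{k\ge j+2}\pi_k.$$
This sequence is positive, nonincreasing, at most $1-\lambda_{\mathbb P}$, and tends to zero.

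To prove (i), let $t(n)$ be the least $j$ with $\varepsilon_j\le8^{-n}$. This function is computable, nondecreasing, and unbounded. So some program $i$ halts on every input $n$, but only after more than $t(n+1)+2$ steps. For $t(n)\le j<t(n+1)$, the term $2^{-i-n}$ occurs in the sum defining $\vartheta_j$. Therefore
$$\frac{\varepsilon_j}{\vartheta_j^2}\le\frac{8^{-n}\,4^{i+n}}{(1-\lambda_{\mathbb P})^2}=\frac{4^i\,2^{-n}}{(1-\lambda_{\mathbb P})^2}.$$
Here $i$ is fixed and $n\to\infty$ as $j\to\infty$, which proves (i).

Next, $\omega_j$ is nondecreasing and $z_{j+1}(3)=[1-\omega_j]_+$. The network thus fires infinitely often exactly when $\omega_j<1$ for all $j$. Unrolling the recursion shows that $\omega_j$ is the largest of $\sum_{k<j}\pi_k$ and the numbers
$$\frac{1-\lambda_l}{1-\lambda_{\mathbb P}}+\sum_{k=l+2}^{j-1}\pi_k,\qquad 0\le l\le j-2.$$
Every finite partial sum of a tail of $\sum_k\pi_k$ is strictly smaller than that tail. Hence $\sum_{k<j}\pi_k<1$ always holds. For the same reason, the number with index $l$ stays below one for all $j$ if and only if $\lambda_l-\lambda_{\mathbb P}\ge\vartheta_l$. So the network fires infinitely often if and only if (11) holds.

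Let $\mathsf P_1$ and $\mathsf P_2$ be the instances that Propositions IV.2 and IV.3 assign to this network. Statement (ii) follows at once. In (iii), we have $\lambda_j\ge\lambda_{\mathbb P}$, so both terms in (10) are nonnegative. The first tends to zero exactly when (11) holds, and the second exactly when $\lambda_j\to\lambda_{\mathbb P}$.

If (11) fails, the first term is bounded away from zero, so it eventually exceeds $2\vartheta_j^2$. If (11) holds, the second term is at least $2\vartheta_{j-1}^2\ge2\vartheta_j^2$. This proves the lower bound. ∎

Both instances can be solved. The total variation balls of radius $\beta\vartheta_j$ around $\mathbb P$ are nested, shrink to $\mathbb P$, and satisfy (11). In contrast, using the exact distribution, $\mathcal D^j=\{\mathbb P\}$, fails on both.

When $\mathbb P(1)=0$, all samples are zero. For the empirical balls of [1], condition (11) then reads $\theta_j\ge\beta\vartheta_j$. Radii of order $j^{-1/2}$, $1/\log j$, or $1/\log\log j$ all shrink too fast.

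Random data do not help. Call the map $\mathbb D$ *computable* if a program, given a finite sequence of samples, can compute the level of the resulting set to any requested accuracy. The program may depend on the instance and on $\mathbb P$.

**Corollary V.2** *(Failure of computable rules):* In the setting of Theorem V.1, let $\mathbb D$ be computable and let the samples be drawn independently from $\mathbb P$. Each of the following events has probability zero.

(i) On $\mathsf P_1$: the levels satisfy $\lambda_j\to\lambda_{\mathbb P}$, and the run converges to the optimum.

(ii) On $\mathsf P_2$: the sets are nested and contain $\mathbb P$, and the run converges to the optimum.

*Proof.* On either event, each iteration collects $K+1$ samples. So $\lambda_j$ is the level computed from the first $N_0+j(K+1)$ samples, where $N_0$ is the initial sample size. Use this as the definition of $\lambda_j$ for every sample sequence. By Theorem V.1, both events are contained in the event $\mathcal E$ that (11) holds and $\lambda_j\to\lambda_{\mathbb P}$.

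From these samples, compute a rational $\tilde\lambda_j\in[\lambda_j,\lambda_j+2^{-j}]$, and put
$$M_j=\min_{i\le j}\big(\tilde\lambda_i-\lambda_{\mathbb P}\big).$$
On $\mathcal E$, we have $M_j\ge\vartheta_j$ and $M_j\to0$.

Suppose that $\mathcal E$ has positive probability. By Lévy's zero-one law, some finite initial string of samples has positive probability and gives $\mathcal E$ conditional probability greater than $1/2$. Let $\varepsilon_j$ be the lower median of $M_j$ conditional on that string.

The variable $M_j$ takes finitely many rational values with computable rational probabilities, so $\varepsilon_j$ is rational and computable. It is nonincreasing because $M_j$ is. Since $\mathcal E$ has conditional probability above $1/2$, we get $\varepsilon_j\ge\vartheta_j$ and $\varepsilon_j\to0$. Thus $(\varepsilon_j)$ is a computable rate with $\varepsilon_j/\vartheta_j^2\ge1$, contradicting Theorem V.1(i). ∎

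The simulations in [1] keep the radius constant. Our last result gives the exact complexity of convergence in that case.

**Theorem V.3** *(Constant radius):* Fix $K\ge3$ and rational $\beta\in(0,1)$ and $\delta>0$, and let $\mathbb P(0)=1$. For $n\ge1$, let run $n$ use the empirical total variation ball of radius $\beta/n$ in every iteration. Let $E$ be a set of positive integers.

(i) The set $E$ is $\Pi_2$ if and only if there is an LQ instance with these parameters on which run $n$ converges to the optimum exactly for $n\in E$.

(ii) If $E$ is c.e. and $L\ge2$ is an integer, that instance can be chosen so that $J^j\ge LJ^\star>0$ for all $j$ whenever $n\notin E$.

*Proof.* In run $n$, every ambiguity set equals $\{\mu:\mu(1)\le\beta/n\}$, which has level $1/n$.

Let $E=\{n:\forall a\,\exists b\ R(n,a,b)\}$. Take a counter machine that, on input $n$, searches for a witness $b$ for each $a$ in turn. Let it visit a marked instruction after each success. It visits that instruction infinitely often exactly when $n\in E$. We may assume that its first instruction is a jump to which no instruction leads.

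Form a network from (4), with the first instruction as coordinate 1 and the marked instruction as coordinate 3. Add a coordinate 2 whose component of $\Psi$ is zero, and add $z(2)$ to the linear update of the input counter. Start from $z_0=e_2$.

Then $z_1$ has the entry $1/n$ at the first instruction, the entry $1$ at the input counter, and zeros elsewhere. This is $1/n$ times the code of the initial configuration with input $n$. From then on $z(2)=0$, and the network follows the machine. Proposition IV.2 gives the instance required in (i).

For (ii), use a machine that runs a program halting exactly on $E$ and loops on the marked instruction once that program halts. For $n\notin E$, the network never fires, so $J^j\ge1$. Choosing $\alpha=1/((K+1)L)$ gives $J^\star=1/L$.

It remains to prove the converse in (i), so fix any LQ instance with these parameters. In run $n$, the risk constraint is the polyhedral constraint
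$$\max\Big\{g(x,0),\ \big(1-\tfrac1n\big)g(x,0)+\tfrac1n g(x,1)\Big\}\le\delta.$$
Each problem (3) thus reduces to finitely many rational convex quadratic programs, and the run can be simulated exactly. No trajectory is deleted, and $J^j\ge J^\star$ because $\mathbb P$ lies in the ambiguity set.

The costs are nonincreasing by the standard argument of [2], [3]. The value of (3) drops by at least the stage cost at each step, so $J^j$ is at most its value at $x_S$. That value is at most $J^{j-1}$, since the previous trajectory supplies a feasible plan.

Let $J^\star_T$ be the computable optimal value of (2) truncated to $T$ stages. Compactness of $\mathcal X$ and $\mathcal U$ gives $J^\star=\sup_TJ_T^\star$. Hence run $n$ converges to the optimum if and only if every iteration ends and, for every $l\ge1$, there are $j$ and $T$ with $J^j<J_T^\star+1/l$. This is a $\Pi_2$ condition on $n$. ∎

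**Remark V.4** *(Consequences for convergence criteria):* Take $E$ to be a $\Pi_2$ set that is neither c.e. nor the complement of a c.e. set. Then no sound system of algorithmically checkable certificates covers all convergent runs, even if it may inspect any finite number of iterations. The same holds for certificates of failure. Taking $E$ undecidable and $L$ large in (ii) shows that no algorithm approximates $\lim_jJ^j$ within a constant factor. With a constant radius, the scheme is ordinary learning MPC with polyhedral constraints, so these conclusions also apply in the setting of [7]. •

**Remark V.5** *(Scope):* These are worst-case results. The instances have large dimension, rely on exact arithmetic, and say nothing about typical applications. The limiting gap in Theorem V.1 depends on the ambiguity sets and may be small. On $\mathsf P_1$, however, $\alpha$ does not affect the iterates, so lowering it makes $\lim_jJ^j/J^\star$ arbitrarily large for any given failing sequence. Our claims for $\mathsf P_2$ assume nested sets, because deletion can return the scheme to an earlier trajectory. We make no claim for $K\le2$. •

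## VI. Conclusions

We studied the question, raised in [1], of how to adapt the ambiguity sets so that the iterations reach the optimum. For every horizon $K\ge3$, we built a convex linear-quadratic instance on which nested sets containing the true distribution succeed exactly when their levels approach the true level while respecting an uncomputably slow threshold. On a second instance, computable rules that shrink to the true distribution fail almost surely even without nestedness. For a constant radius, convergence is $\Pi_2$-complete. A general convergence theorem with explicit vanishing radii must therefore assume more than convexity and controllability, or must change the scheme. It remains open how small the state dimension can be in such examples, and whether convergence is decidable for $K=2$.

## Appendix

*Proof of Lemma IV.1.* The variables $s_j,h_j,v_j$ are nonnegative, so $m_j$ is nonincreasing. Put $S_j=\|s_j\|_1$ and $\tau_j=\eta m_j$. We have $s_j(3)\le S_j$ and $S_{j+1}\le S_j/2$. Whenever $m_j\ge0$,
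$$\sigma_{j+1}\le S_j/2+(2h_j+S_j)+h_j\le3\sigma_j.$$

Call $j$ *calm* if
$$m_j>0,\qquad v_j=0,\qquad h_j\le3\tau_j,\qquad S_j\le\tau_j/4.$$
Time $0$ is calm. Let $j$ be calm, so that $\sigma_j\le4\tau_j$. Induction on $i=0,1,2,3$ gives $\sigma_{j+i}\le4\cdot3^i\tau_j$ and $m_{j+i+1}\ge(1-320\eta)m_j$. Hence
$$0.9\,\tau_j\le\tau_{j+i}\le\tau_j\qquad\text{for }0\le i\le4.$$
We distinguish two cases.

*Case 1: $h_j\le\tau_j$.* Then $v_{j+1}=0$ and
$$h_{j+1}=2h_j+s_j(3)\le\tfrac94\tau_j\le3\tau_{j+1}.$$
Also $S_{j+1}\le\tau_j/8\le\tau_{j+1}/4$. So $j+1$ is calm.

*Case 2: $h_j>\tau_j$.* Then $S_i<h_j/4$ for all $i\ge j$, and
$$2h_j\le h_{j+1}\le\tfrac94h_j,\qquad h_{j+2}\le\tfrac{19}4h_j,\qquad v_{j+2}\ge2h_j-\tau_j>h_j.$$
It follows that $2h_{j+2}+s_{j+2}(3)\le\frac{39}4h_j<10v_{j+2}$, so $h_{j+3}=0$. Therefore $v_{j+4}=0$ and $h_{j+4}\le s_{j+3}(3)\le\tau_j/4$. Since $S_{j+4}\le\tau_j/64$, time $j+4$ is calm.

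There are thus infinitely many calm times, and $m_j>0$ for all $j$.

Suppose that $m_\infty>0$. Since $2\sum_j\sigma_j\le m_0$, we have $h_j\to0$, and so $v_j=0$ for all large $j$. Then $h_{j+1}=2h_j+s_j(3)$ for all large $j$. This is compatible with $h_j\to0$ only if $s_j(3)=0$ for all large $j$. So the network fires finitely often.

Conversely, suppose that the network does not fire from some calm time $j$ onward. If $h_j>0$, then $h$ doubles in Case 1 until Case 2 occurs. Four steps later, there is a calm time $k$ with $h_k=0$. If $h_j=0$, take $k=j$. From time $k$ on, $h=v=0$, and hence
$$m_\infty=m_k-2\sum_{i\ge k}S_i\ge m_k-4S_k\ge(1-\eta)m_k>0.$$
If the network never fires, this holds with $k=0$. ∎
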